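\documentclass[aps,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\parskip=\medskipamount

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\II}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Spectral statistics of binary trees and star-like graphs from a single condition at the root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formulas of Kovaleva, Maximov, Nechaev and Valba for the adjacency spectra of full binary trees and of their exponentially weighted ensembles. For a fixed eigenvalue, one scalar product decides whether some eigenvector is nonzero at the root. The resulting recurrence shows that the multiplicity of $2\sqrt2\cos(\pi i/q)$, with $0<i<q$ coprime, in the tree with $k$ levels is the integer nearest to $2^k/(2^q-1)$. The ensemble density, and the Lifshitz-type asymptotics along the outer and inner series of peaks, follow in a few lines. The proof uses no determinant, no reduction to tridiagonal blocks and no basis of eigenvectors. The same recurrence gives the spectral densities of star graphs with $p\ge3$ equal arms.
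\end{abstract}

\maketitle

\section{Introduction}

A polymer molecule can be modelled by a graph whose vertices are monomers and whose edges are bonds. The eigenvalues of the adjacency matrix then play the role of resonance frequencies, and their multiplicities give the heights of the peaks in the spectral density. For linear chains with exponentially distributed lengths, the peaks are labelled by rational numbers, and their heights decay exponentially with the denominator \cite{avetisov}.

Kovaleva, Maximov, Nechaev and Valba \cite{kmnv} found the same pattern for branched molecules. Their main result (Theorems 2 and 4 of \cite{kmnv}) is the exact spectral density of a full binary tree and of an exponential ensemble of such trees. From it they deduced the ``Lifshitz tails'' of two series of peaks (Theorems 3 and 5). They also treated star-like graphs.

The derivations that we know take one of two routes. The first factorizes the characteristic polynomial by block elimination or by recursion \cite{rojo2005,rojo2007,dumitriu,metsidik}; the proof in \cite{kmnv} starts by quoting such a result from \cite{rojo2007}. The second uses the symmetry of the tree to build invariant subspaces or families of eigenvectors, and then verifies that they fill the whole space \cite{breuer,chen,deford}. Both routes lead to a list of blocks, one type for each level. An eigenvalue is shared by many blocks, so its multiplicity must then be assembled from a series whose last term needs separate treatment. In \cite{kmnv} the ensemble average requires a further summation over residue classes.

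In this work we fix the eigenvalue from the start and ask whether some eigenvector is nonzero at the root. The answer takes one scalar product, and it determines how the multiplicity changes when a level is added. For the binary tree this change amounts to appending one binary digit. For the ensemble it gives the generating function at once.

The ingredients are classical. Following a multiplicity under deletion of a vertex is the method of Parter and Wiener \cite{parter,wiener}, and the second identity of our Theorem~\ref{th:root} is a case of the ``downer branch'' mechanism described in \cite{johnson}. Salez \cite{salez} expresses multiplicities in arbitrary trees through the vertices where eigenvectors do not vanish. The closest earlier arguments are those of Chen and Jost \cite{chen}, who use levels on which eigenvectors vanish, and of DeFord and Rockmore \cite{deford}. Our radial vector $\psi$, and the gluing of branch eigenvectors with zero sum, both appear in \cite[Lemmas 2 and 3]{deford}. Our contribution is the shortcut: we use $\psi$ as a test vector, also when it is not an eigenvector. This gives the exact dimension of each eigenspace, with no completeness check and no merging of blocks. None of the cited results is used in the proofs.

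\section{Graphs under consideration: binary trees and stars}

The full binary tree $\calT_k$ has $k\ge1$ levels and $N_k=2^k-1$ vertices. Let $M_k(\lambda)$ be the multiplicity of a real number $\lambda$ as an eigenvalue of its adjacency matrix, with $M_k(\lambda)=0$ outside the spectrum $\sigma(\calT_k)$. In the ensemble, $\calT_k$ has weight proportional to $e^{-\mu k}$, where $\mu>0$. Following \cite{kmnv}, the spectral densities of one tree and of the ensemble are
\be
\rho_k(\lambda)=\frac{M_k(\lambda)}{N_k},\qquad
\rho(\lambda)=\lim_{n\to\infty}\frac{\sum_{k=1}^n e^{-\mu k}M_k(\lambda)}{\sum_{k=1}^n e^{-\mu k}N_k}.
\label{eq:rho}
\ee
The limit is needed because the denominator diverges for $\mu\le\ln2$. The spectrum of an ensemble is the union of the spectra of its members.

The star $\calS_{k,p}$ consists of a root and $p\ge3$ arms of $k-1$ vertices each. It has $p(k-1)+1$ vertices. Its density $g_{k,p}$, and the density $g_p$ of the ensemble with fixed $p$, are defined as in \eq{eq:rho}. Both families belong to the following class.

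\begin{definition}
Let $b_2,b_3,\dots$ be positive integers. The generalized Bethe tree $\calB_1$ is a single vertex. For $k\ge2$, the tree $\calB_k$ is obtained by joining a new root to the roots of $b_k$ disjoint copies of $\calB_{k-1}$.
\end{definition}

We count heights from the leaves, which have height $1$. Thus the root of $\calB_k$ has height $k$, and a vertex of height $h\ge2$ has $b_h$ children. For $\calT_k$ all $b_h$ equal $2$. For $\calS_{k,p}$ we have $b_k=p$ and $b_h=1$ for $h<k$.

\section{Results}

\subsection{Full binary trees}

\subsubsection{Spectral density of a single tree}

We begin with any generalized Bethe tree, since this costs nothing and will also cover the stars. Fix a real $\lambda$ and put
\be
u_0=0,\qquad u_1=1,\qquad u_{h+1}=\lambda u_h-b_hu_{h-1},\qquad \eps_h=\II\{u_{h+1}=0\}.
\label{eq:u}
\ee
Here and below $b_1$ multiplies only zeros, so its value is irrelevant. Two consecutive terms $u_h,u_{h+1}$ cannot both vanish, since running the recurrence backwards would give $u_1=0$.

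Let $\mathbf A$ be the adjacency matrix of $\calB_k$, and let $E_k=\ker(\lambda-\mathbf A)$. Write $M_k=\dim E_k$, and let $K_k$ be the dimension of the subspace of vectors in $E_k$ that vanish at the root. Set $M_0=K_0=0$, and note that $\eps_0=0$.

\begin{theorem}\label{th:root}
For every generalized Bethe tree, every real $\lambda$ and every $k\ge1$,
\be
M_k=K_k+\eps_k,\qquad K_k=b_kM_{k-1}-\eps_{k-1}.
\label{eq:root}
\ee
\end{theorem}

\begin{proof}
Let $\psi$ take the value $u_h$ at every vertex of height $h$. By \eq{eq:u}, the vector $(\lambda-\mathbf A)\psi$ vanishes everywhere except at the root $o$, which has no parent and where the value is $u_{k+1}$. As $\mathbf A$ is symmetric, every $f\in E_k$ satisfies
\[
0=\langle(\lambda-\mathbf A)f,\psi\rangle=\langle f,(\lambda-\mathbf A)\psi\rangle=u_{k+1}f(o).
\]
So if $u_{k+1}\ne0$, every $f\in E_k$ vanishes at the root. If $u_{k+1}=0$, then $\psi\in E_k$ and $\psi(o)=u_k\ne0$. Hence the functional $f\mapsto f(o)$ has rank $\eps_k$ on $E_k$, which is the first identity.

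The second identity reads $0=0$ for $k=1$. For $k\ge2$, a vector of $E_k$ that vanishes at the root is the same thing as $b_k$ vectors of $E_{k-1}$, one on each branch, whose values at the branch roots add up to zero. This is one linear condition on a space of dimension $b_kM_{k-1}$, and by the previous paragraph its rank is $\eps_{k-1}$.
\end{proof}

From now until Section~\ref{sec:stars} we take $b_h=2$. The integer $q$ below is denoted by $j+1$ in \cite{kmnv}.

\begin{theorem}\label{th:tree}
For every $k\ge1$:
\begin{enumerate}
\item $\displaystyle\sigma(\calT_k)=\bigcup_{q=2}^{k+1}\bigcup_{i=1}^{q-1}\Big\{2\sqrt2\cos\frac{\pi i}{q}\Big\}$.
\item If $\lambda=2\sqrt2\cos(\pi i/q)$ with $0<i<q$ coprime, then
\be
M_k(\lambda)=\frac{2^k-2^{\,k\bmod q}}{2^q-1}+\II\{q\mid k+1\}.
\label{eq:M}
\ee
This is the integer nearest to $2^k/(2^q-1)$, and $\rho_k(\lambda)$ is this integer divided by $2^k-1$.
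\end{enumerate}
\end{theorem}

\begin{proof}
For $\lambda=2\sqrt2\cos\varphi$ with $0<\varphi<\pi$, the solution of \eq{eq:u} is $u_n=2^{(n-1)/2}\sin n\varphi/\sin\varphi$. Since $u_n$ is a polynomial in $\lambda$ of degree $n-1$, its zeros are exactly the numbers $2\sqrt2\cos(\pi i/n)$ with $0<i<n$. If $\lambda$ is not of this form for any $n$, then every $\eps_k$ is zero, and \eq{eq:root} gives $M_k=0$.

Otherwise $\lambda$ is as in statement 2, and $\eps_k=\II\{q\mid k+1\}$. Then \eq{eq:root} becomes
\[
K_k=2K_{k-1}+\II\{q\mid k\},\qquad K_0=0.
\]
In base $2$, step $k$ appends the digit $1$ if $q\mid k$ and the digit $0$ otherwise. These are the digits of $1/(2^q-1)=2^{-q}+2^{-2q}+\cdots$, so
\be
K_k=\Big\lfloor\frac{2^k}{2^q-1}\Big\rfloor=\frac{2^k-2^{\,k\bmod q}}{2^q-1}.
\label{eq:K}
\ee
Adding $\eps_k$ gives \eq{eq:M}. Since $\eps_k$ is the next binary digit, adding it rounds $2^k/(2^q-1)$ to the nearest integer. Finally, \eq{eq:M} is positive exactly when $q\le k+1$, which is statement 1.
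\end{proof}

For example, with $k=9$ and $q=2,\dots,6$, rounding $512/3$, $512/7$, $512/15$, $512/31$ and $512/63$ gives $171$, $73$, $34$, $17$ and $8$. These are the multiplicities found numerically in \cite[Table I]{kmnv}.

We turn to the tails. Put $\lambda_{\max}=2\sqrt2$. The outer and inner series of peaks of \cite{kmnv} are
\[
\lambda_q^{out}=2\sqrt2\cos\frac{\pi}{q}\quad(q\ge3),\qquad
\lambda_q^{in}=2\sqrt2\cos\frac{\pi(q-1)}{2q}=2\sqrt2\sin\frac{\pi}{2q}\quad(q\ge3\text{ odd}).
\]
In both cases the reduced denominator is $q$. As $1-\cos\varphi=2\sin^2(\varphi/2)$, one identity converts $q$ into $\lambda$ along both series:
\be
\frac{\sqrt[4]{2}\,\pi}{\sqrt{\lambda_{\max}-\lambda_q^{out}}}=\frac{\sqrt2\,\pi}{\lambda_q^{in}}=\frac{\pi}{2\sin(\pi/2q)}=q+O(1/q).
\label{eq:q}
\ee

\begin{theorem}\label{th:tail}
As $q\to\infty$, uniformly in $k\ge q$,
\[
\rho_k(\lambda_q^{out})\sim\exp\Bigg(-\frac{\sqrt[4]{2}\,\pi\ln2}{\sqrt{\lambda_{\max}-\lambda_q^{out}}}\Bigg),\qquad
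\rho_k(\lambda_q^{in})\sim\exp\Bigg(-\frac{\sqrt2\,\pi\ln2}{\lambda_q^{in}}\Bigg).
\]
For the only other peak that can occur, $q=k+1$, the same holds with the right-hand sides doubled.
\end{theorem}

\begin{proof}
Let $k\ge q$. By \eq{eq:K}, $2^{k-q}\le K_k\le2^k/(2^q-1)$. Also $\eps_k\le2^{k+1-2q}$, because $\eps_k=1$ forces $k+1\ge2q$. Hence $\rho_k=2^{-q}\big(1+O(2^{-q})\big)$. If $q=k+1$, then $M_k=1$ and $\rho_k\sim2\cdot2^{-q}$. Now substitute \eq{eq:q}.
\end{proof}

Theorem 3 of \cite{kmnv} leaves the relation between $k$ and $q$ unspecified. The statement above covers all cases and records the factor $2$ at the last peak.

\subsubsection{Spectral density of the ensemble}

\begin{theorem}\label{th:ens}
For every $\mu>0$:
\begin{enumerate}
\item The spectrum of the ensemble consists of the numbers $\lambda=2\sqrt2\cos(\pi i/q)$ with $0<i<q$ coprime.
\item At such a point
\be
\rho(\lambda)=\frac{(e^\mu-1)^2}{e^{\mu q}-1}\quad\text{if }\mu>\ln2,\qquad
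\rho(\lambda)=\frac1{2^q-1}\quad\text{if }\mu\le\ln2.
\label{eq:ens}
\ee
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 follows from Theorem~\ref{th:tree}. Put $z=e^{-\mu}$. By \eq{eq:root}, $M_k-2M_{k-1}=\eps_k-\eps_{k-1}$, while $N_k-2N_{k-1}=1$ with $N_0=0$. If $z<1/2$, multiply these relations by $z^k$ and sum over $k\ge1$. All the series converge, and the common factor $1-2z$ cancels in the quotient:
\[
\rho(\lambda)=\frac{(1-z)\sum_{k\ge1}\eps_kz^k}{\sum_{k\ge1}z^k}=\frac{(1-z)^2}{z}\cdot\frac{z^{q-1}}{1-z^q}=\frac{(e^\mu-1)^2}{e^{\mu q}-1}.
\]
If $1/2\le z<1$, use $|M_k-N_k/(2^q-1)|\le1$, which holds by Theorem~\ref{th:tree}. The quotient in \eq{eq:rho} then differs from $1/(2^q-1)$ by at most $\sum_{k\le n}z^k\big/\sum_{k\le n}N_kz^k$. Here the numerator is bounded and the denominator tends to infinity.
\end{proof}

\begin{theorem}\label{th:enstail}
Fix $\mu>0$ and let $\nu=\max(\mu,\ln2)$. As $q\to\infty$,
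\[
\rho(\lambda_q^{out})\sim(e^\nu-1)^2\exp\Bigg(-\frac{\sqrt[4]{2}\,\pi\nu}{\sqrt{\lambda_{\max}-\lambda_q^{out}}}\Bigg),\qquad
\rho(\lambda_q^{in})\sim(e^\nu-1)^2\exp\Bigg(-\frac{\sqrt2\,\pi\nu}{\lambda_q^{in}}\Bigg).
\]
\end{theorem}

\begin{proof}
Both cases of \eq{eq:ens} read $\rho=(e^\nu-1)^2/(e^{\nu q}-1)\sim(e^\nu-1)^2e^{-\nu q}$. Substitute \eq{eq:q}.
\end{proof}

This completes the proof of Theorems 2--5 of \cite{kmnv}.

\subsection{Star graphs}\label{sec:stars}

Theorem~\ref{th:root} also gives the spectral densities of stars (Theorems 6 and 8 of \cite{kmnv}). We do not revisit Theorem 7 of \cite{kmnv}, which locates the roots of equation \eq{eq:tan} below and is not needed here.

\subsubsection{Spectrum of a single star}

Define polynomials in $\lambda$ by
\[
F_0=0,\qquad F_1=1,\qquad F_{n+1}=\lambda F_n-F_{n-1},\qquad G_k=\lambda F_k-pF_{k-1}\quad(k\ge1).
\]
Then $F_n(2\cos\varphi)=\sin n\varphi/\sin\varphi$, so the zero set of $F_k$ is $\sigma_k^{lin}=\{2\cos(\pi i/k):0<i<k\}$. Let $\sigma_{k,p}^c$ be the set of real zeros of $G_k$. For $\lambda=2\cos\varphi$, with $\varphi$ possibly complex,
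\[
G_k\sin\varphi=p\cos k\varphi\sin\varphi-(p-2)\sin k\varphi\cos\varphi .
\]
Thus $G_k=0$ is the polynomial form of the equation used in \cite{kmnv},
\be
\tan k\varphi=\frac{p}{p-2}\tan\varphi .
\label{eq:tan}
\ee

\begin{theorem}\label{th:star}
For $k\ge1$ and $p\ge3$, the spectrum of $\calS_{k,p}$ is the disjoint union of $\sigma_k^{lin}$ and $\sigma_{k,p}^c$, and
\[
g_{k,p}(\lambda)=\frac{(p-1)\,\II\{\lambda\in\sigma_k^{lin}\}+\II\{\lambda\in\sigma_{k,p}^c\}}{p(k-1)+1}.
\]
\end{theorem}

\begin{proof}
Here $u_k=F_k$ and $u_{k+1}=G_k$, and these have no common zero. By \eq{eq:root}, $K_h=b_hK_{h-1}+(b_h-1)\eps_{h-1}$. So $K_h=0$ for $h<k$, and $M_k=(p-1)\eps_{k-1}+\eps_k$.
\end{proof}

\subsubsection{Spectral density of the star ensemble}

\begin{theorem}\label{th:starens}
Let $p\ge3$, $\mu>0$ and $Z=(e^\mu+p-1)/(e^\mu-1)^2$. The spectrum of the ensemble is the union of $\sigma^{lin}=\bigcup_k\sigma_k^{lin}$ and $\sigma_p^c=\bigcup_k\sigma_{k,p}^c$. Its density is $g_p=g_p^{lin}+g_p^c$, where the two terms vanish outside $\sigma^{lin}$ and $\sigma_p^c$ respectively, and:
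\begin{enumerate}
\item If $\lambda=2\cos(\pi i/q)$ with $0<i<q$ coprime, then $g_p^{lin}(\lambda)=\dfrac{p-1}{Z(e^{\mu q}-1)}$.
\item If $k$ is the least index with $\lambda\in\sigma_{k,p}^c$, then $g_p^c(\lambda)=\dfrac{e^{-\mu k}}{Z}$ when $\lambda\notin\sigma^{lin}$, and $g_p^c(\lambda)=\dfrac{e^{-\mu k}}{Z(1-e^{-\mu q})}$ when $\lambda$ is as in statement 1.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\sum_{n\ge1}(p(n-1)+1)e^{-\mu n}=Z$. By Theorem~\ref{th:star},
\[
Zg_p(\lambda)=(p-1)\sum_{n\ge1:\,F_n=0}e^{-\mu n}+\sum_{n\ge1:\,G_n=0}e^{-\mu n},
\]
and the two terms define $Zg_p^{lin}$ and $Zg_p^c$. The first sum runs over the multiples of $q$ if $\lambda\in\sigma^{lin}$, and is empty otherwise.

The $G_n$ obey the same recurrence as the $F_n$, so $G_k=0$ implies $G_{k+m}=G_{k+1}F_m$ for $m\ge0$. Moreover $G_{k+1}\ne0$, since otherwise the backward recurrence would make both $G_1=\lambda$ and $G_2=\lambda^2-p$ vanish. Hence the second sum runs over $n=k$ alone if $\lambda\notin\sigma^{lin}$, and over $n=k,k+q,k+2q,\dots$ otherwise.
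\end{proof}

In particular, stars with the same $p$ and different $k$ can share a point of $\sigma_p^c$ only inside $\sigma^{lin}$, a fact stated without proof in \cite{kmnv}.

\section{Conclusion}

We have derived the spectral densities of full binary trees, of stars with equal arms, and of their exponential ensembles from the two identities \eq{eq:root}. The derivation also explains the form of the results for binary trees:
\begin{itemize}
\item The two terms of \eq{eq:M} have separate meanings. The first counts the eigenvectors that vanish at the root, and the second records whether some eigenvector does not.
\item The dependence of the peak heights on the denominator $q$ comes from the binary expansion of $1/(2^q-1)$, to which each new level contributes one digit.
\item For $\mu>\ln2$ the branching number enters the peak heights of the ensemble only through the factor $1-2e^{-\mu}$, which cancels. The same computation with $b_h=1$ gives the same heights for linear chains, which accounts for the similarity of the two ensembles noted in \cite{kmnv}.
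\end{itemize}

\end{document}
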